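# The Frequencies of Gaussian Process Differentiation Are Majorized by the Gauss–Hermite Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process gradient matching replaces the time derivative by a matrix $D$ built from the kernel and the observation times. Quadrature Fourier features replace the kernel by finitely many oscillations, whose frequencies are Gauss–Hermite nodes. We show that for the RBF kernel the second construction describes the extreme case of the first. For any $N$ observation times and any jitter, the frequencies of $D$ are majorized by the quadrature frequencies of order $N$, with equality in the limit of merging times and no jitter. The proof rests on a sharp converse to Ky Fan's majorization for the Hermitian part of a matrix. We then derive an exact trace identity for the derivative covariance, the best $L^2$ Bernstein constant for sums of $N$ shifted Gaussians, and a frequency bound in terms of the effective dimension. Finally, we give a relative error bound for the feature expansion SLEIPNIR that survives the removal of all regularization.

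## 1. Introduction

The derivative of a Gaussian process (GP) is jointly Gaussian with the process itself. Given the states $x$ at $N$ time points, the derivatives at these points have a mean $Dx$ and a covariance $A$. Gradient matching schemes such as ODIN use these two matrices to fit differential equations without integrating them (Calderhead et al., 2009; Wenk et al., 2020). To make this affordable, Angelis et al. (2020) introduced SLEIPNIR, which approximates $D$ and $A$ using the quadrature Fourier features (QFF) of Mutný and Krause (2018).

Their method thus contains two sets of frequencies. The frequencies of the features are explicit. The others are the eigenvalues of $iD$. They depend on the observation times and identify the oscillations that gradient matching can fit without residual. In this work, we ask how the two sets are related.

**Spectra of kernel differentiation matrices.** Platte and Driscoll (2006) and Hangelbroek et al. (2023) study such spectra to decide whether kernel discretizations of evolution equations are stable. Driscoll and Fornberg (2002) show that flat kernels lead to polynomial interpolation, which suggests what happens when the times merge. This does not tell us whether merging is extremal. The closest result we know is the Bernstein inequality of Erdélyi (2006) for shifted Gaussians. It implies that the spectral radius of $D$ is at most $c\sqrt N/l$ for some absolute constant $c$, where $l$ is the lengthscale. We determine the exact supremum for every $N$, and for every partial sum of the frequencies.

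**Nonnormal matrices.** Fan (1950) proved that the real parts of the eigenvalues of a matrix $B$ are majorized by the eigenvalues of its Hermitian part. In the opposite direction, Henrici (1962) bounded the numerical range using the Frobenius norm of $BB^*-B^*B$, and Fong (1986) gave norm estimates involving this commutator. Haagerup and de la Harpe (1992) found the largest numerical radius of a nilpotent contraction. We need a sharp bound on all eigenvalues under a one-sided commutator condition, and we are not aware of an earlier one.

**Relative errors of feature expansions.** Angelis et al. (2020) start from absolute kernel errors, so their feature count diverges as the regularization vanishes. The recent spectral bounds of Cloninger et al. (2026) likewise divide an absolute error by the ridge parameter plus the smallest eigenvalue of the kernel matrix. Erdélyi et al. (2020) obtain randomized guarantees in terms of the effective dimension by reducing to short exponential sums. We borrow this idea and implement it with an identity of Mutný et al. (2020).

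**Contributions:** We

- prove a sharp converse to Fan's majorization, in which the correction term is the vector of Hermite zeros,
- deduce that the QFF frequencies majorize the frequencies of $D$ for every design,
- derive an identity for $A$, the best constant in the $L^2$ case of Erdélyi's first-derivative inequality, and a frequency bound that involves only the effective dimension,
- bound the relative error of SLEIPNIR uniformly in the design and in the regularization.

## 2. Background

### 2.1 Gradient Matching

Let $k(t,s)=\rho\exp(-(t-s)^2/(2l^2))$ and let $t_1,\dots,t_N$ be distinct. We write $C$, ${}'C$, $C'$ and $C''$ for the matrices of $k$, $\partial_tk$, $\partial_sk$ and $\partial_t\partial_sk$ at these points. Then $C\succ0$ and $C'=({}'C)^T=-{}'C$. For a jitter $\lambda\ge0$, set
$$C_\lambda=C+\lambda I,\qquad D_\lambda={}'C\,C_\lambda^{-1},\qquad A_\lambda=C''-{}'C\,C_\lambda^{-1}C',\qquad d_\lambda=\operatorname{tr}(CC_\lambda^{-1}).$$
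The matrix $A_\lambda$ is a conditional covariance, so $A_\lambda\succeq0$. The number $d_\lambda\le N$ is the effective dimension.

For observations $y$ of the system $\dot x=f(x,\theta)$, ODIN minimizes
$$\mathcal R(x,\theta)=x^TC_\lambda^{-1}x+\sigma^{-2}\|x-y\|^2+(f-D_\lambda x)^T(A_\lambda+\gamma I)^{-1}(f-D_\lambda x).$$
By block inversion, with $z=(x,f(x,\theta))$,
$$\mathcal R=\sigma^{-2}\|x-y\|^2+z^T(K+\Lambda)^{-1}z,\qquad K=\begin{pmatrix}C&C'\\{}'C&C''\end{pmatrix},\quad\Lambda=\begin{pmatrix}\lambda I&0\\0&\gamma I\end{pmatrix}.\tag{1}$$

### 2.2 Quadrature Fourier Features

Let $\mu$ be the standard normal law and $He_n$ its monic orthogonal polynomial of degree $n$. Let $h^{(n)}=(h_1>\dots>h_n)$ collect the zeros of $He_n$, and let $\eta_n$ be the largest one.

We use the following classical facts (Szegő, 1975). The zeros are symmetric about $0$. They are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. Moreover, $\eta_n<\eta_{n+1}\le2\sqrt n$, $\eta_n/\sqrt n\to2$, and
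$$He_{n+1}(\omega)=\omega He_n(\omega)-He_n'(\omega),\qquad\sum_{j\ne i}\frac1{h_i-h_j}=\frac{h_i}2.\tag{2}$$

Let $Q_m$ be the Gauss rule for $\mu$, with nodes $h^{(m)}$. The QFF kernel of order $m$ is $\tilde k(t,s)=\rho\,Q_m(e^{i\omega(s-t)/l})$, so its frequencies are $h^{(m)}/l$. SLEIPNIR replaces $k$ by $\tilde k$ in (1). We denote the results by $\tilde K$ and $\tilde{\mathcal R}$.

### 2.3 Majorization

For a decreasing vector $u\in\mathbb R^n$, let $\Sigma_p(u)=u_1+\dots+u_p$. We write $u\prec w$ if $\Sigma_p(u)\le\Sigma_p(w)$ for all $p$, with equality for $p=n$. Karamata's inequality then gives $\sum_j\varphi(u_j)\le\sum_j\varphi(w_j)$ for convex $\varphi$. The decreasing vector of eigenvalues of a matrix $X$ with real spectrum is $\operatorname{eig}(X)$.

## 3. A Commutator Form for $D$ and $A$

Differentiating the RBF kernel multiplies it by a difference of times, and on the level of matrices this is a commutator. As a result, $D_\lambda$ and $A_\lambda$ can be read off from a single matrix whose spectrum is known.

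**Lemma 1.** *Let $T=\operatorname{diag}(t_j/l)$ and $B=iC_\lambda^{1/2}TC_\lambda^{-1/2}$. Then*
$$B+B^*=il\,C_\lambda^{-1/2}D_\lambda C_\lambda^{1/2},\qquad I-[B,B^*]=C_\lambda^{-1/2}(l^2A_\lambda+\lambda I)C_\lambda^{-1/2}.$$

*Proof.* Comparing entries gives $l\,{}'C=[C_\lambda,T]$ and $l^2C''+\lambda I=C_\lambda-[T,[T,C_\lambda]]$. Put $R=C_\lambda^{1/2}TC_\lambda^{-1/2}$ and multiply both identities by $C_\lambda^{-1/2}$ on each side.

The first right-hand side becomes $R-R^T$, which proves the first claim. The second becomes $I-R^2-(R^T)^2+2R^TR$. Passing from $C''$ to $A_\lambda$ adds $(R-R^T)^2$, which leaves $I+R^TR-RR^T=I-[B,B^*]$. ∎

In particular, $iD_\lambda$ has real spectrum. We call $\nu=\operatorname{eig}(iD_\lambda)$ the *frequencies* of $D_\lambda$. They are symmetric about $0$, because $D_\lambda$ is real. For the harmonic oscillator, written as $\dot x=-i\theta x$, the residual $f-D_\lambda x$ vanishes for some $x\neq0$ exactly when $\theta$ is one of these frequencies.

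Lemma 1 tells us that $B$ has purely imaginary eigenvalues and that $[B,B^*]\preceq I$. These two properties suffice to answer our question.

## 4. Theoretical Results

### 4.1 A Converse to Fan's Majorization

Our main tool holds for arbitrary matrices. Its proof is in Appendix A.

**Theorem 2.** *Let $B\in\mathbb C^{n\times n}$ satisfy $BB^*-B^*B\preceq I$. Let $b$ be the decreasing vector of twice the real parts of its eigenvalues. Then*
$$\operatorname{eig}(B+B^*)\prec b+h^{(n)}.$$
*Equality holds for the matrix with superdiagonal $\sqrt1,\dots,\sqrt{n-1}$ and zeros elsewhere.*

For a general matrix, let $\kappa\ge0$ be the largest eigenvalue of $BB^*-B^*B$. Rescaling and combining with Fan's theorem gives
$$b\prec\operatorname{eig}(B+B^*)\prec b+\sqrt\kappa\,h^{(n)}.$$
Applying this to all rotations $e^{i\alpha}B$ shows that the numerical range lies within $\eta_n\sqrt\kappa/2$ of the convex hull of the spectrum. This constant is optimal in every dimension.

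### 4.2 The Frequencies of $D$

**Theorem 3.** *For all distinct $t_1,\dots,t_N$ and all $\lambda\ge0$,*
$$\nu\prec h^{(N)}/l.$$
*If $\lambda=0$ and $\max_{i,j}|t_i-t_j|\to0$, then $\nu\to h^{(N)}/l$.*

Hence, for every $p$, the supremum over all designs of the sum of the $p$ largest frequencies of $D$ equals the sum of the $p$ largest QFF frequencies of order $N$. For $p=1$, the supremum of the spectral radius is $\eta_N/l$. No separation of the times is needed, although the norm of $D$ is unbounded as they merge. Theorem 3 and the next theorem are proven in Appendix B.

### 4.3 Derivative Covariance and Effective Dimension

**Theorem 4.** *For all distinct $t_1,\dots,t_N$ and all $\lambda\ge0$:*

*(i) $\operatorname{tr}(C_\lambda^{-1}A_\lambda)=d_\lambda/l^2$.*

*(ii) $C''\preceq(\eta_{N+1}/l)^2\,C$, and no smaller constant works for all designs of size $N$.*

*(iii) The spectral radius of $D_\lambda$ is at most $2\sqrt{d_\lambda}/l$, and the factor $2$ is optimal.*

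Without jitter, (i) reads $\operatorname{tr}(C^{-1}A_0)=N/l^2$. Measured relative to the state covariance, the total uncertainty about the derivatives is the same for every design.

Part (ii) with $l=1$ is equivalent to the sharp inequality
$$\|g'\|_{L^2(\mathbb R)}\le\eta_{N+1}\|g\|_{L^2(\mathbb R)},\qquad g(t)=\sum_{j=1}^Nc_je^{-(t-t_j)^2}.$$
Indeed, the two squared norms are the same multiple of $c^*C''c$ and $c^*Cc$.

Part (iii) is the useful form for densely observed trajectories, where $d_\lambda$ is much smaller than $N$.

Theorems 3 and 4 have no hidden dependence on the input dimension. Their upper bounds and the identity (i) also hold for the isotropic RBF kernel on a Euclidean space, with derivatives along a unit vector $e$. One takes $T=\operatorname{diag}(e\cdot t_j/l)$ in Lemma 1 and multiplies by $e\cdot\omega$ in Appendix B.

### 4.4 SLEIPNIR Bounds without Regularization

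For times in $[0,1]$ and $N\ge60$, Angelis et al. (2020, Theorem 4) obtain a relative error $\epsilon$ in the ODIN objective when
$$m\ge10+\max\Big\{\frac e{2l^2},\ \log_2\frac{\rho^2N^3}{\lambda^2\gamma l^4\epsilon}\Big\}.\tag{3}$$
This diverges as $\lambda\to0$ or $\gamma\to0$. The next theorem, proven in Appendix C, shows that the order actually needed stays bounded.

**Theorem 5.** *Let $t_1,\dots,t_N\in[0,1]$ be distinct, $\lambda,\gamma\ge0$ and $0<\epsilon<1$. Put $L=1/(2l)$, $r=L+\sqrt{2N}$ and $d=\operatorname{tr}(K(K+\Lambda)^{-1})$. Assume one of the following:*

*(a) $\sqrt m\ge r+\sqrt{\log(20\sqrt{1+r}/\epsilon)}$.*

*(b) $\lambda,\gamma>0$ and $\sqrt m\ge L+\sqrt{5d+6\log(20\sqrt{3+2L}/\epsilon)}$.*

*Then $\tilde K+\Lambda$ is invertible, and $|\tilde{\mathcal R}(x,\theta)-\mathcal R(x,\theta)|\le\epsilon\,\mathcal R(x,\theta)$ for all $x$ and $\theta$.*

Condition (a) involves none of $\lambda$, $\gamma$, $\rho$ or the spacing of the times. For $l\to0$ with $N$ and $\epsilon$ fixed, it requires $m=(1+o(1))/(4l^2)$, which is smaller than (3) by a factor $2e$. For $N\to\infty$ with $l$ and $\epsilon$ fixed, it requires $m=(2+o(1))N$. At $\lambda=\gamma=0$ this is optimal, since $\tilde K$ has rank at most $m$.

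Condition (a) therefore gives no speed-up. The computationally relevant statement is (b), in which $N$ enters only through $d$. We have not optimized its constants, and (3) can be smaller for some parameter values.

## 5. Validation in Closed Form

We now compare the theorems with cases that can be solved by hand. Throughout, $l=\rho=1$ and $\lambda=0$.

### 5.1 Two and Three Observations

For two times at distance $\delta$, let $c=e^{-\delta^2/2}$. Then
$$\nu_1^2=\frac{\delta^2}{e^{\delta^2}-1}<1=\eta_2^2,\qquad\|D_0\|=\frac{\delta c}{1-c}.$$
As $\delta\to0$, the frequency tends to its bound, while the norm grows like $2/\delta$.

The eigenvalues of $C^{-1}C''$ are $1+\delta^2c/(1-c)$ and $1-\delta^2c/(1+c)$. The first increases to $3=\eta_3^2$ as $\delta\to0$, in line with Theorem 4(ii). Their sum is $2+2\nu_1^2$, so $\operatorname{tr}(C^{-1}A_0)=2$.

For three times with equal spacing $\delta$, one finds
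$$\nu_1^2=\frac{\delta^2}{\sinh(\delta^2)}\big(1+2e^{-\delta^2}\big),$$
which increases to $3=\eta_3^2$ as $\delta\to0$.

### 5.2 Other Kernels

Theorem 3 does not extend to all stationary kernels. Let the spectral measure be uniform on $\{0,\pm1,\pm5/4\}$ and take the times $0,2\pi,4\pi$. The functions $e^{i\omega t_j}$ span the indicators of $\{0,\pm1\}$, $\{5/4\}$ and $\{-5/4\}$. By the description in Section B.1, the frequencies of $D$ are $0$ and $\pm5/4$. The three Gauss nodes of this measure lie strictly between $-5/4$ and $5/4$.

The trace identity characterizes the RBF kernel. Let $k$ be a smooth stationary kernel with $k(0)=1$, $k''(0)=-1$ and $|k|<1$ away from $0$. For two times at distance $\delta$,
$$\operatorname{tr}(C^{-1}A_0)=2\,\frac{1+k(\delta)k''(\delta)-k'(\delta)^2}{1-k(\delta)^2}.$$
This equals $2$ for all $\delta$ exactly when $kk''-k'^2=-k^2$, that is, when $k(\delta)=e^{-\delta^2/2}$.

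## 6. Conclusion

The Gauss–Hermite nodes enter SLEIPNIR as a tool for numerical integration. We have shown that they are also the sharp bound, in the sense of majorization, on the frequencies of the exact differentiation matrix. The underlying matrix inequality also gave the optimal $L^2$ Bernstein constant and error bounds that need no regularization. Two questions remain open: which other kernels share this extremal property, and whether merging times are also extremal in the Bernstein inequalities for higher derivatives.

## References

E. Angelis, P. Wenk, B. Schölkopf, S. Bauer, and A. Krause. SLEIPNIR: Deterministic and provably accurate feature expansion for Gaussian process regression with derivatives. arXiv:2003.02658, 2020.

B. Calderhead, M. Girolami, and N. D. Lawrence. Accelerating Bayesian inference over nonlinear differential equations with Gaussian processes. *NeurIPS*, 2009.

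F. Calogero. Motion of poles and zeros of special solutions of nonlinear and linear partial differential equations and related "solvable" many-body problems. *Nuovo Cimento B*, 43, 1978.

A. Cloninger, Q. T. Le Gia, and H. N. Mhaskar. Spectral bounds for kernel quadrature. arXiv:2609.00553, 2026.

T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.

T. Erdélyi. Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bull. London Math. Soc.*, 38, 2006.

T. Erdélyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.

K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations II. *Proc. Natl. Acad. Sci. USA*, 36, 1950.

C. K. Fong. Norm estimates related to self-commutators. *Linear Algebra Appl.*, 74, 1986.

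J. Gibbons and T. Hermsen. A generalisation of the Calogero–Moser system. *Physica D*, 11, 1984.

U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.*, 115, 1992.

T. Hangelbroek, C. Rieger, and G. Wright. Spectral stability and perturbation results for kernel differentiation matrices on the sphere. arXiv:2311.06982, 2023.

P. Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. *Numer. Math.*, 4, 1962.

P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156, 1986.

M. Mutný and A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*, 2018.

M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020. arXiv:1910.11561.

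C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.*, 13, 1966.

R. B. Platte and T. A. Driscoll. Eigenvalue stability of radial basis function discretizations for time-dependent problems. *Comput. Math. Appl.*, 51, 2006.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

P. Wenk, G. Abbati, S. Bauer, M. A. Osborne, A. Krause, and B. Schölkopf. ODIN: ODE-informed regression for parameter and state inference in time-continuous dynamical systems. *AAAI*, 2020.

## Appendix A. Hermitian Part Bounds

We keep $B$ fixed and deform the inner product by a heat flow, under which $B$ becomes asymptotically normal. Followed backwards along this flow, the eigenvalues of $B$ plus its adjoint start at $b$ and repel each other. The commutator condition limits the strength of this repulsion, and at full strength it produces the Hermite zeros.

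The full-strength dynamics is the classical motion of the zeros of a polynomial under heat flow (Calogero, 1978). Variable couplings of a similar form appear in Gibbons and Hermsen (1984). Lemma 6 is a matrix-valued analogue of the inequality of Li and Yau (1986).

### A.1 The heat flow

Let $B$ be as in Theorem 2. Define
$$\mathcal L(M)=B^*M+MB,\qquad F(x)=e^{x\mathcal L}(I)=e^{xB^*}e^{xB}.$$
For $s\ge1$ and $\xi\sim\mathcal N(0,s-1)$, put
$$G_j(s)=\mathbb E\,F^{(j)}(\xi)=\mathcal L^je^{(s-1)\mathcal L^2/2}(I).$$
These matrices are Hermitian and satisfy
$$G_0\succ0,\qquad G_{j+1}=\mathcal L(G_j),\qquad\frac d{ds}G_j=\tfrac12G_{j+2}.$$
At $s=1$ we have $G_0=I$ and $G_1=B+B^*$.

**Lemma 6.** *For all $s\ge1$, $\ G_2-G_1G_0^{-1}G_1+G_0/s\succeq0$.*

*Proof.* Consider the block matrix
$$\begin{pmatrix}F&F'\\F'&F''+F\end{pmatrix}.$$
At $x=0$, its Schur complement is $I+B^*B-BB^*\succeq0$. Since $F^{(j)}(x)=e^{xB^*}F^{(j)}(0)e^{xB}$, the block matrix is positive semidefinite for every real $x$. A congruence by $\left(\begin{smallmatrix}I&xI\\0&I\end{smallmatrix}\right)$ gives
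$$\begin{pmatrix}F&F'+xF\\F'+xF&F''+F+2xF'+x^2F\end{pmatrix}\succeq0.$$

Set $x=\xi$ and $v=s-1$. Gaussian integration by parts yields $\mathbb E[\xi F]=vG_1$, $\mathbb E[\xi F']=vG_2$ and $\mathbb E[\xi^2F]=vG_0+v^2G_2$. Taking expectations therefore gives
$$\begin{pmatrix}G_0&sG_1\\sG_1&s^2G_2+sG_0\end{pmatrix}\succeq0.$$
The Schur complement of this matrix is $s^2$ times the matrix in the claim. ∎

### A.2 Repulsion of eigenvalues

For $\tau\in(0,1]$, let $y(\tau)=\operatorname{eig}(G_0^{-1}G_1)$, evaluated at $s=1/\tau$. This vector is continuous in $\tau$, and $y(1)=\operatorname{eig}(B+B^*)$. For a decreasing vector $u$ with $u_p>u_{p+1}$, define
$$\Phi_p(u)=\sum_{i\le p<j}\frac1{u_i-u_j}.$$

**Lemma 7.** *We have $\Sigma_n(y(\tau))=\Sigma_n(b)$, and $y(\tau)\to b$ as $\tau\to0$. Wherever $y_p>y_{p+1}$, the function $\Sigma_p(y)$ is differentiable (from the left at $\tau=1$) and*
$$\frac d{d\tau}\Sigma_p(y)\le\Phi_p(y).$$

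*Proof.* Fix $s$ and choose an invertible $J$ with $J^*G_0J=I$ and $J^*G_1J=Y=\operatorname{diag}(y)$. Put $\hat B=J^{-1}BJ$ and $\hat G_j=J^*G_jJ$, so that $\hat G_{j+1}=\hat B^*\hat G_j+\hat G_j\hat B$.

For $j=0$ this says $Y=\hat B+\hat B^*$, and taking traces gives the first claim. It also shows that $\hat B=Y/2+Z$ with $Z$ skew-Hermitian. Hence
$$\hat G_{j+1}=\tfrac12(Y\hat G_j+\hat G_jY)+[\hat G_j,Z].\tag{4}$$
In particular, $\hat G_2=Y^2+W$, where
$$W=[Y,Z]=\hat B^*\hat B-\hat B\hat B^*,\qquad W_{ij}=(y_i-y_j)Z_{ij}.$$
Lemma 6 now reads $W+I/s\succeq0$. Since $W$ has zero diagonal, the $2\times2$ principal minors give
$$|W_{ij}|\le1/s.\tag{5}$$

*The limit.* Bring $\hat B$ into upper triangular form by a unitary matrix, and let $U$ be its strictly upper part. In this basis, the first $p$ diagonal entries of $\hat B\hat B^*-\hat B^*\hat B\preceq I/s$ sum to $\sum_{i\le p<j}|U_{ij}|^2$. This sum is thus at most $p/s$ for each $p$, so $U\to0$ as $s\to\infty$. The diagonal of the triangular form consists of the eigenvalues of $B$. Weyl's perturbation inequality gives $y\to b$.

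*The derivative.* Keep $J$ fixed and move from $s$ to $s+\delta$. The matrices $J^*G_0J$ and $J^*G_1J$ become
$$M_0=I+\tfrac\delta2\hat G_2+O(\delta^2),\qquad M_1=Y+\tfrac\delta2\hat G_3+O(\delta^2).$$
The new eigenvalues are those of $M_0^{-1/2}M_1M_0^{-1/2}$. By (4), this matrix equals
$$Y+\tfrac\delta2\Big(\hat G_3-\tfrac12(Y\hat G_2+\hat G_2Y)\Big)+O(\delta^2)=Y+\tfrac\delta2[Y^2+W,Z]+O(\delta^2).$$
The commutator $[Y^2,Z]$ has zero diagonal, and $[W,Z]_{ii}=-2\sum_j(y_i-y_j)|Z_{ij}|^2$.

If $y_p>y_{p+1}$, the sum of the $p$ largest eigenvalues is differentiable at $Y$. Its derivative is the sum of the first $p$ diagonal entries of the perturbation. The terms with $i,j\le p$ cancel, leaving
$$\frac d{ds}\Sigma_p(y)=-\sum_{i\le p<j}(y_i-y_j)|Z_{ij}|^2=-\sum_{i\le p<j}\frac{|W_{ij}|^2}{y_i-y_j}.$$
Since $d/d\tau=-s^2\,d/ds$, the claim follows from (5). ∎

### A.3 Proof of Theorem 2

The case $n=1$ is trivial. Let $n\ge2$, write $h=h^{(n)}$, fix $\varepsilon>0$ and define
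$$w(\tau)=b+c(\tau)h,\qquad c(\tau)=\sqrt{\varepsilon+(1+\varepsilon)\tau}.$$
Let $1\le p<n$. Summing the second identity in (2) over $i\le p$ gives $\Sigma_p(h)=2\Phi_p(h)>0$. Also $w_i-w_j\ge c(h_i-h_j)>0$ for $i<j$. Therefore
$$\frac d{d\tau}\Sigma_p(w)=(1+\varepsilon)\Phi_p(ch)>\Phi_p(w).\tag{6}$$

By Lemma 7, the strict inequalities $\Sigma_p(y)<\Sigma_p(w)$ hold for all $1\le p<n$ when $\tau$ is small. Suppose that one of them fails in $(0,1]$. Let $\tau_0$ be the first time at which this happens, and let $p$ be an index with $\Sigma_p(y)=\Sigma_p(w)$ at $\tau_0$.

At $\tau_0$ we have $y\prec w$, and equality at $p$ splits this relation into
$$(y_1,\dots,y_p)\prec(w_1,\dots,w_p),\qquad(y_{p+1},\dots,y_n)\prec(w_{p+1},\dots,w_n).$$
In particular, $y_p\ge w_p>w_{p+1}\ge y_{p+1}$. The function $1/(u-v)$ is convex in each variable on the region $u\ge w_p$, $v\le w_{p+1}$. Applying Karamata's inequality to each block gives
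$$\Phi_p(y)\le\sum_{i\le p<j}\frac1{w_i-y_j}\le\Phi_p(w).$$

By Lemma 7 and (6), the difference $\Sigma_p(w)-\Sigma_p(y)$ has a strictly positive left derivative at $\tau_0$. This is impossible, because it is positive before $\tau_0$ and zero at $\tau_0$.

Hence $y(1)\prec b+\sqrt{1+2\varepsilon}\,h$, and we let $\varepsilon\to0$.

For the matrix in the equality statement, $b=0$, $BB^*-B^*B=\operatorname{diag}(1,\dots,1,1-n)$, and $B+B^*$ is the Jacobi matrix of Section 2.2. ∎

## Appendix B. Frequency and Covariance Bounds

By rescaling, we may assume $l=\rho=1$. Norms of functions are taken in $L^2(\mu)$, and $\omega$ also denotes multiplication by the variable.

### B.1 Preliminaries

Define $\Psi c=\sum_jc_je^{i\omega t_j}$ and let $V$ be the range of $\Psi$. Then
$$\Psi^*\Psi=C,\qquad\Psi^*\omega\Psi=i\,{}'C,\qquad\Psi^*\omega^2\Psi=C''.\tag{7}$$
For $\lambda=0$, the frequencies are therefore the eigenvalues of the compression of $\omega$ to $V$.

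To handle the jitter, we write the ridge smoother as an average of projections.

**Lemma 8** (Mutný et al., 2020). *Let $\psi_1,\dots,\psi_n$ be linearly independent vectors in a Hilbert space, and let $\Psi c=\sum_jc_j\psi_j$. Suppose the Gram matrix $G=\Psi^*\Psi$ is real, and let $\Delta$ be a positive diagonal matrix. Put $M=\Delta^{-1/2}G\Delta^{-1/2}$ and draw $S\subseteq\{1,\dots,n\}$ with probability $\det(M_{SS})/\det(I+M)$. Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{\psi_j:j\in S\}$. Then*
$$\mathbb E P_S=\Psi(G+\Delta)^{-1}\Psi^*,\qquad\mathbb E|S|=\operatorname{tr}(G(G+\Delta)^{-1}),\qquad\mathbb Ee^{|S|}\le e^{(e-1)\mathbb E|S|}.$$

*Proof.* Theorem 1 of the cited paper states that $M_{SS}^{-1}$, padded with zeros, has mean $(I+M)^{-1}$. Multiplying by $\Psi\Delta^{-1/2}$ on the left and by its adjoint on the right gives the first identity. The second identity is their Lemma 2. Finally,
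$$\mathbb Ee^{|S|}=\frac{\det(I+eM)}{\det(I+M)}=\det\big(I+(e-1)M(I+M)^{-1}\big)\le e^{(e-1)\mathbb E|S|}.\qquad∎$$

### B.2 Proof of Theorem 3

The matrix $B$ of Lemma 1 has $b=0$ and $[B,B^*]\preceq I$. Theorem 2 gives $\nu\prec h^{(N)}$.

For the limit, translate the times so that $t_1=0$. For $0\le j<N$, take the divided difference of $t\mapsto e^{i\omega t}$ at $t_1,\dots,t_{j+1}$. These functions form a basis of $V$. They are bounded by $|\omega|^j/j!$ and tend pointwise to $(i\omega)^j/j!$ as the times merge. By dominated convergence, they converge in $L^2((1+\omega^2)\mu)$.

The frequencies thus tend to the eigenvalues of the compression of $\omega$ to the polynomials of degree less than $N$. This compression is the Jacobi matrix, whose eigenvalues are $h^{(N)}$. ∎

### B.3 Proof of Theorem 4

(i) A commutator has trace zero, so Lemma 1 gives $\operatorname{tr}(C_\lambda^{-1}A_\lambda)=N-\lambda\operatorname{tr}C_\lambda^{-1}=d_\lambda$.

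(ii) Apply Lemma 1 with $\lambda=0$, and put $X=B+B^*$ and $\hat A=I-[B,B^*]\succeq0$. Then
$$C^{-1/2}C''C^{-1/2}=X^2+\hat A.$$
Since $[B,B^*]=[B,X]$, every unit eigenvector $u$ of $X$ satisfies $u^*\hat Au=1$.

Let $\eta=\eta_{N+1}$ and $h=h^{(N)}$. By Theorem 3, $\|X\|\le\eta_N<\eta$, so $E=(\eta^2I-X^2)^{-1/2}$ exists. The function $1/(\eta^2-\omega^2)$ is convex on $(-\eta,\eta)$. Theorem 3 and Karamata's inequality give
$$\operatorname{tr}(E\hat AE)=\sum_j\frac1{\eta^2-\nu_j^2}\le\sum_j\frac1{\eta^2-h_j^2}=\frac{He_N'(\eta)}{\eta He_N(\eta)}=1.$$
The last two steps use the symmetry of $h$, then (2) together with $He_{N+1}(\eta)=0$. A positive semidefinite matrix of trace at most $1$ is at most $I$. Hence $\hat A\preceq\eta^2I-X^2$, which is the claimed bound.

For sharpness, consider the polynomial $g=He_{N+1}/(\omega^2-\eta^2)$ of degree $N-1$. By orthogonality,
$$\|\omega g\|^2-\eta^2\|g\|^2=\int He_{N+1}\,g\,d\mu=0.$$
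By Section B.2, $g$ is a limit in $L^2((1+\omega^2)\mu)$ of elements of $V$ as the times merge. By (7), the constant cannot be lowered.

(iii) For $\lambda=0$ we have $d_0=N$. The bound and the optimality of the factor $2$ then follow from Theorem 3 and Section 2.2.

Let $\lambda>0$. By (7), $iD_\lambda=\Psi^*(\omega\Psi C_\lambda^{-1})$. Its nonzero eigenvalues are those of the finite-rank operator $\omega\Psi C_\lambda^{-1}\Psi^*$. By Lemma 8 with $\Delta=\lambda I$, this operator equals $\mathbb E[\omega P_S]$. Part (ii), applied to the times in $S$, gives $\|\omega P_S\|\le\eta_{|S|+1}\le2\sqrt{|S|}$. Hence
$$\nu_1\le\mathbb E\|\omega P_S\|\le2\,\mathbb E\sqrt{|S|}\le2\sqrt{d_\lambda}.\qquad∎$$

## Appendix C. Relative Risk Bounds

Let $H_j=He_j/\sqrt{j!}$. For $g=\sum_jg_jH_j$ and $a>0$, define
$$\|g\|_a^2=\sum_j(1+a)^j|g_j|^2,\qquad\|g\|_Q^2=Q_m(|g|^2).$$
We first use Theorem 2 to show that short exponential sums have rapidly decaying Hermite coefficients, whatever cancellation occurs among their terms. We then turn this decay into a quadrature bound.

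### C.1 Two lemmata

**Lemma 9.** *Let $V$ be spanned by the functions $e^{i\omega t}$ and $\omega e^{i\omega t}$ for $p$ values of $t\in[-L,L]$. For all $g\in V$ and $a>0$,*
$$\|g\|_a^2\le4\exp\big(a(L+\sqrt{2p})^2\big)\|g\|^2.$$

*Proof.* The space $V$ has dimension $2p$ and is invariant under $d/d\omega$. The restriction $B$ of this operator has its eigenvalues in $i[-L,L]$. The adjoint $B^*$ maps $g$ to the projection of $\omega g-g'$ onto $V$. Therefore
$$\|B^*g\|^2\le\|\omega g-g'\|^2=\|g'\|^2+\|g\|^2,$$
which says that $BB^*-B^*B\preceq I$.

Theorem 2, applied to every $e^{i\alpha}B$, bounds the numerical radius of $B$ by $L+\eta_{2p}/2\le L+\sqrt{2p}$. Berger's power inequality (Pearcy, 1966) states that the numerical radius of $B^j$ is at most the $j$-th power of that of $B$. Since the norm is at most twice the numerical radius, $\|B^j\|\le2(L+\sqrt{2p})^j$.

Finally, $H_n'=\sqrt nH_{n-1}$ and the binomial theorem give
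$$\|g\|_a^2=\sum_j\frac{a^j}{j!}\|B^jg\|^2.$$
Inserting the bound on $\|B^j\|$ proves the claim. ∎

**Lemma 10.** *Let $g$ be continuous with $\|g\|_a<\infty$, and put $q=1/(1+a)$. Then*
$$\big|\|g\|_Q-\|g\|\big|\le2\sqrt{\frac{q^m}{1-q}}\;\|g\|_a.$$

*Proof.* Mehler's formula reads
$$\sum_jq^jH_j(\omega)^2=(1-q^2)^{-1/2}\exp\Big(\frac{q\omega^2}{1+q}\Big).$$
Together with the Cauchy–Schwarz inequality, it shows that the Hermite series of $g$ converges locally uniformly.

The right-hand side is a series of even powers with nonnegative coefficients, and its $\mu$-integral is $1/(1-q)$. By the Gauss remainder formula, $Q_m$ does not overestimate the integral of any even power. Thus $\sum_jq^j\|H_j\|_Q^2\le1/(1-q)$. Since $\|H_j\|_Q=1$ for $j<m$, we obtain
$$\sum_{j\ge m}q^j\|H_j\|_Q^2\le\frac{q^m}{1-q}.$$

Let $\bar g=\sum_{j\ge m}g_jH_j$. The triangle and Cauchy–Schwarz inequalities give $\|\bar g\|_Q^2\le\|g\|_a^2\,q^m/(1-q)$. Also $\|\bar g\|^2\le q^m\|g\|_a^2$. The polynomial $g-\bar g$ has degree less than $m$, so $\|g-\bar g\|_Q=\|g-\bar g\|$. The difference in the claim is therefore at most $\|\bar g\|_Q+\|\bar g\|$. ∎

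### C.2 Proof of Theorem 5

We will show that
$$(1-\epsilon/2)(K+\Lambda)\preceq\tilde K+\Lambda\preceq(1+\epsilon/2)(K+\Lambda).\tag{8}$$
Inverting (8) and using (1) then proves the theorem.

Center and rescale so that $l=\rho=1$ and $t_j\in[-L,L]$. This applies the same diagonal congruence to $K$, $\tilde K$ and $\Lambda$, so it changes neither $d$ nor (8).

Put $\psi_j=e^{i\omega t_j}$ and $\psi_{N+j}=i\omega e^{i\omega t_j}$, and now let $\Psi v=\sum_{j\le2N}v_j\psi_j$. These functions are linearly independent, so $K=\Psi^*\Psi\succ0$. Moreover, $v^*\tilde Kv=\|\Psi v\|_Q^2$.

It suffices to find $a,\Gamma>0$ such that, with $q=1/(1+a)$,
$$\|\Psi v\|_a^2\le\Gamma\,v^*(K+\Lambda)v\ \text{ for all }v,\qquad\frac{\Gamma q^m}{1-q}\le\frac{\epsilon^2}{100}.\tag{9}$$
Indeed, let $v^*(K+\Lambda)v=1$ and $g=\Psi v$. Then $\|g\|\le1$, and Lemma 10 gives $|\|g\|_Q-\|g\||\le\epsilon/5$. Hence $|v^*(\tilde K-K)v|\le(\epsilon/5)(2+\epsilon/5)\le\epsilon/2$, which is (8).

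*Case (a).* Let $u=\sqrt m-r\ge1$ and $\zeta=r/\sqrt m$, and choose $a$ so that $q=\zeta^2$. By Lemma 9, the first part of (9) holds with $\Gamma=4e^{ar^2}=4e^{m-r^2}$. Since $\log\zeta\le-(1-\zeta)-(1-\zeta)^2/2$,
$$\Gamma q^m=4\exp\big(m(1-\zeta^2+2\log\zeta)\big)\le4e^{-2m(1-\zeta)^2}=4e^{-2u^2}.$$
Also $1/(1-q)\le\sqrt m/u\le1+r$. Condition (a) says that $4(1+r)e^{-2u^2}\le\epsilon^2/100$, so (9) holds.

*Case (b).* Let $\iota$ be the identity map on the range of $\Psi$, from the norm $\|\cdot\|$ to the norm $\|\cdot\|_a$. The smallest $\Gamma$ for which the first part of (9) holds is
$$\Gamma=\|\iota\Psi(K+\Lambda)^{-1/2}\|^2=\|\iota\Psi(K+\Lambda)^{-1}\Psi^*\iota^*\|.$$
Apply Lemma 8 with $\Delta=\Lambda$. The range of $P_S$ involves at most $|S|$ different times, so Lemma 9 gives
$$\Gamma\le\mathbb E\|\iota P_S\iota^*\|=\mathbb E\|\iota P_S\|^2\le4\,\mathbb E\exp\big(a(L+\sqrt{2|S|})^2\big).$$

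Let $u=\sqrt m-L\ge1$ and $a=u/(2\sqrt m)$. By the Cauchy–Schwarz inequality, $(L+\sqrt{2|S|})^2\le(L+u)(L+2|S|/u)$. The exponent above is therefore at most $uL/2+|S|$, and Lemma 8 yields
$$\Gamma\le4\exp\big(uL/2+(e-1)d\big).$$
Furthermore,
$$q^m\le e^{-ma+ma^2/2}=\exp(-uL/2-3u^2/8),\qquad\frac1{1-q}=3+\frac{2L}u\le3+2L.$$
Combining these bounds,
$$\frac{\Gamma q^m}{1-q}\le4(3+2L)\exp\big((e-1)d-3u^2/8\big).$$
Condition (b) implies $3u^2/8\ge(e-1)d+2\log(20\sqrt{3+2L}/\epsilon)$. The right-hand side is thus at most $\epsilon^2/100$, and (9) holds. ∎
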